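# Reaching the Pessimistic Error with Continuous Actions: Minimax Rates for Affine Critics, up to a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of SCORE shows that an offline actor reaches the pessimistic error of its critic at rate $K^{-1/2}$ in the number $K$ of critic calls. We determine how far this rate can be improved. Actions lie in the unit ball of $\mathbb R^d$ and the effective horizon is $H$. The actor sees the data only through a critic that is affine in the action, with one-sided Bellman errors inside a fixed pointwise envelope. For $d\ge3$, $H\ge2$ and no bound on the number of states, the minimax suboptimality in excess of the pessimistic error is
$$\min\Big\{H,\ \frac{H^2}{\sqrt K},\ \frac{H^{5/2}\sqrt d}{K},\ \frac{H^2d}{K}\Big\}$$
up to constants and a factor $\log K$. The lower bound has no logarithmic loss and covers all adaptive, randomized actors. The two $1/K$ rates are attained by an actor that penalizes the change between consecutive critics.

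## 1 Introduction

Offline reinforcement learning (RL) must produce a policy from a fixed dataset. A standard safeguard is a pessimistic critic, which subtracts an uncertainty quantifier $U$ from each Bellman backup [2]. Deng et al. [1] analyze this safeguard for their continuous-control method SCORE. Their critic is linear in the action, and its Bellman error lies between $0$ and $2U$ at every iteration. They bound the suboptimality after $K$ iterations by
$$\varepsilon_{\rm Pess}+O\big(H^3\sqrt{\zeta/K}\big).$$
Here $\varepsilon_{\rm Pess}$ is the discounted sum of $2U$ along the optimal policy, and $\zeta$ depends on the annealing schedule and on a divergence from the behavior policy.

The first term is statistical, and the second is the cost of optimization. The same $K^{-1/2}$ cost appears in other pessimistic actor-critic analyses, including recent ones for continuous actions [3]–[5]. Exact critics, in contrast, allow linear convergence [6]. The critic of [1] is an intermediate case. Its errors may change arbitrarily between calls, but their envelope $U$ does not change.

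We find the optimal cost for this kind of critic, with actions in the unit ball and access to the data only through the critic. For $d\ge3$ and $H\ge2$, the worst case over finite MDPs and critics is as follows, up to constants and a factor $\log K$.

| Regime | Minimax excess over $\varepsilon_{\rm Pess}$ |
|---|---|
| $K\le\min\{H^2,dH\}$ | $H$ |
| $H^2\le K\le dH$ | $H^2/\sqrt K$ |
| $K\ge dH$ and $d\ge H$ | $H^{5/2}\sqrt d/K$ |
| $K\ge dH$ and $d\le H$ | $H^2d/K$ |

So the exponent $1/2$ cannot be improved by a bound that is free of the dimension. In any fixed dimension, however, it stops being optimal after about $dH$ calls. The threshold is the dimension of a whole trajectory of actions, even though the actor observes the critic at every state.

## 2 Preliminaries

This section fixes the MDP, the critic and the performance measure.

### 2.1 The Offline RL Problem

An MDP has a finite state space $\mathcal S$, actions in the closed unit ball $B\subset\mathbb R^d$, a transition kernel $P$, a reward $r\in[0,1]$, a discount $\gamma\in(0,1)$ and an initial state $s_0$. We write $H=1/(1-\gamma)$. Policies are stationary and may be stochastic. The value of $\pi$ is $V^\pi$, and we assume that an optimal policy $\pi^*$ exists.

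### 2.2 Pessimism

In round $k=1,\dots,K$, the actor submits a policy $\pi_k$ and receives a function $Q_k$ on $\mathcal S\times B$. Let $\Pi_k(s)$ be the mean of $\pi_k(\cdot|s)$.

**Definition 2.1 (Pessimistic Affine Critic).** Fix $U:\mathcal S\times B\to[0,\infty)$. A critic is *valid* for $U$ if every answer $Q_k$ takes values in $[0,H]$, is affine in the action, and satisfies
$$0\le\iota_k(s,a):=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}V_k(s')-Q_k(s,a)\le2U(s,a)\tag{1}$$
for all $(s,a)$, where $V_k(s)=\mathbb E_{a\sim\pi_k(\cdot|s)}Q_k(s,a)=Q_k(s,\Pi_k(s))$. The critic may be randomized and may depend on earlier queries.

Condition (1) is the form in which the pessimism assumption enters the proof in [1, Lemmas A.1 and A.3]. We depart from that paper in two ways. We use the unregularized MDP, which is the limit of its annealing schedule. We also bound the actions, since a nonconstant affine critic is otherwise unbounded.

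By (1), $Q_k$ is the Q-function of $\pi_k$ under the reward $r-\iota_k\le r$. Hence
$$V_k\le V^{\pi_k}.\tag{2}$$

### 2.3 Excess Suboptimality

Define
$$\varepsilon(\pi)=\sum_{t\ge0}2\gamma^t\,\mathbb E_\pi[U(s_t,a_t)\mid s_0],\qquad \varepsilon_{\rm Pess}=\varepsilon(\pi^*).$$
An *actor* knows $\mathcal S,d,\gamma,s_0,K$ and $U$. It chooses its queries adaptively, may randomize, and has unlimited computation. It returns any policy $\widehat\pi$, which need not be one of its queries. Its *excess suboptimality* is
$$\mathbb E\big[V^{\pi^*}(s_0)-V^{\widehat\pi}(s_0)\big]-\varepsilon_{\rm Pess}.$$

## 3 Optimal Rates for Pessimistic Policy Optimization

Section 3.1 shows what slows down the usual proximal update. Section 3.2 gives a faster actor, and Section 3.3 states the upper and lower bounds. Throughout, $q_k=Q_k/H$ and $v_k=V_k/H$.

### 3.1 A Motivating Example

Suppose that at one state, with $d=2$, the critic reports
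$$q_k(a)=\tfrac12+\tfrac18\big(c_ka_1+(a_2-1)/\sqrt K\big),\qquad(c_1,c_2,c_3,c_4,\dots)=(\tfrac12,-1,1,-1,\dots).$$
The action $(0,1)$ has value $1/2$ in every round.

Run the proximal update $\pi_{k+1}\propto\pi_ke^{\beta q_k}$ from a rotation-invariant policy. The mean action in round $k$ is $a=t\,(\pm\frac12,(k-1)/\sqrt K)$ for some $t\ge0$, and $c_ka_1=-t/2$. Since $a_2\le\min\{1,t\sqrt K\}$, we get
$$v_k\le\tfrac12-\tfrac1{16\sqrt K}\qquad\text{for every }k\le K\text{ and every }\beta\ge0.$$
Small steps are too slow in the second coordinate, and large steps chase the oscillation in the first. The update ignores the fact that the value of the good action never changes.

### 3.2 Drift-Penalized Policy Optimization

Put $q_0=0$ and call $\Delta_k=q_k-q_{k-1}$ the *drift* of the critic. We penalize it with the Huber function
$$\rho(y)=\begin{cases}y^2/(2\mu),&|y|\le\mu,\\ |y|-\mu/2,&|y|>\mu.\end{cases}$$

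> **Algorithm 1 (Drift-Penalized Policy Optimization).**
> 1. Set $\pi_1(a|s)\propto\exp(-\|a-a_0(s)\|^2/(2\sigma^2))$ on $B$. The center $a_0(s)\in B$ is arbitrary, for example the behavior action.
> 2. For $k=1,\dots,K$, query $\pi_k$ and set
> $$\pi_{k+1}(a|s)\propto\pi_k(a|s)\,e^{\beta g_k(s,a)},\qquad g_k=q_k+2\Delta_k-\tfrac12\rho(\Delta_k).$$
> 3. Return the iterate $\pi_k$, $k\le K$, with the largest $V_k(s_0)$.

Every $\pi_k(\cdot|s)$ is log-concave. The update treats the states separately and does not use $U$. For $K\ge3$ and an absolute constant $c_0$ fixed in the proof, we choose
$$(\mu,\sigma)=\begin{cases}(1,1),&d\log K\le H,\\[2pt] \Big(\sqrt{\tfrac{H}{d\log K}},\ \tfrac{1}{\sqrt{d\log K}}\Big),&d\log K>H,\end{cases}\qquad\beta=\frac{c_0}{\mu}.\tag{3}$$

### 3.3 Theoretical Results

**A penalized average.** The usual analysis passes the average of $v_1(s),\dots,v_K(s)$ through the Bellman equation. We use instead
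$$\Phi(x)=\frac1K\Big[\sum_{k=1}^Kx_k-\frac12\sum_{k=2}^K\rho(x_k-x_{k-1})\Big],\qquad x\in\mathbb R^K.$$
This function is concave and satisfies $\Phi(x+c\mathbf 1)=\Phi(x)+c$. It is nondecreasing in each coordinate because $|\rho'|\le1$. These three properties let it pass through (1).

**Lemma 3.1 (Policy Improvement).** *Let $K\ge3$. Run Algorithm 1 with parameters (3) at one state, on any affine functions $q_1,\dots,q_K:B\to[0,1]$. Write $q(a)=(q_k(a))_k$ and $v=(v_k)_k$. For every $a\in B$,*
$$\gamma^{-1}\Phi(\gamma v)\ge\Phi(q(a))-\frac RK,\qquad R=9+\frac{d\log K+2\sigma^{-2}}{\beta}.$$

The same functional appears on both sides, so the lemma can be chained along a trajectory with no multiplicative loss.

**Theorem 3.2 (Upper Bound).** *There is an absolute constant $C$ with the following property. For all $d\ge1$, $\gamma\in(0,1)$ and $K\ge3$, there is an actor such that, for every MDP, every valid critic and every comparator $\pi$,*
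$$V^\pi(s_0)-V^{\widehat\pi}(s_0)\le\varepsilon(\pi)+C\,\frac{H^2}K\min\big\{\sqrt K,\ \sqrt{dH\log K},\ d\log K\big\}.$$
*Projected gradient ascent attains the first term, and Algorithm 1 attains the other two.*

The first term is standard. The proof is pathwise, so if (1) holds only with high probability, as in [1], the bound holds on the same event.

**Theorem 3.3 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. Let $d\ge3$, $\gamma\in[\frac12,1)$ and $K\ge1$. For every actor there are a finite-state MDP, a quantifier $U$ and a valid critic such that*
$$\mathbb E\big[V^{\pi^*}(s_0)-V^{\widehat\pi}(s_0)\big]\ge\varepsilon_{\rm Pess}+c\min\Big\{H,\ \frac{H^2}K\min\{\sqrt K,\sqrt{dH},d\}\Big\}.$$
*Moreover, each $Q_k$ is the exact Q-function of $\pi_k$ under the true dynamics and a reward $r_k$ with $0\le r_k\le r$.*

No policy is more than $H$ from optimal, so the two theorems match up to constants and a factor $\log K$. Taking $\widehat\pi$ to be a uniformly random iterate shows that Theorem 3.3 also applies to the average suboptimality of the iterates. This average is the quantity controlled in the proof of [1].

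**The hard instance.** The optimal policy follows a hidden sequence of about $H$ actions through a tree. At each level the critic tilts its answer in a random direction, and it moves the accumulated Bellman error to the leaves. Condition (1) then constrains only the *sum* of the tilts along the hidden path. The hidden path carries about $dH$ bits, and the critic can meet the constraint while revealing as little as $O(1)$ bits per call. This is the source of the threshold $dH$.

## 4 Related Work

Pointwise uncertainty quantifiers and the pessimistic error are due to Jin et al. [2]. Their algorithm applies pessimistic Bellman backups directly to the data, so it lies outside our critic-only model. Pessimistic actor-critic methods with a $K^{-1/2}$ optimization term appear in [1], [3], [4]. They run an online learner at each state, as in Even-Dar et al. [7]. Zanette et al. [3] remark that the actor's rate might be improvable.

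Li et al. [5] obtain the $K^{-1/2}$ rate for continuous actions and parametric policies under a weaker, averaged condition on the critic. Every critic in Definition 2.1 satisfies their condition, so our lower bound carries over to their oracle. Our upper bound needs the fixed pointwise envelope.

Algorithm 1 borrows several ideas from online learning. Continuous exponential weights and the volume argument behind $d\log K$ are as in Hazan et al. [8]. The term $2\Delta_k$ is an optimistic step [9], a device also used in policy mirror descent [10]. Steinhardt and Liang [11] combine optimism with a quadratic correction to bound regret by the path length of the best expert. Lemma 3.1 also controls the drift of the learner's *own* values, which the preceding state needs. The Huber penalty and the narrow prior then reduce $d$ to $\sqrt{dH}$.

Regret of order $\sqrt d$ was recently established for online inverse linear optimization [12], [13], with related small-loss bounds in [14]. These are single-stage problems. Here the comparator's guaranteed value is unknown at every state, and the guarantees must compose over the horizon. Theorem 3.3 shows that this costs a further factor $\sqrt H$ over $H^2\sqrt d/K$ when $d\ge H$ and $K\ge dH$.

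Schlisselberg et al. [15] also use a tree to embed a large online problem in an MDP. Their lower bound compares with the best policy in hindsight under unrestricted rewards. It does not apply here, because (1) must hold in every round and the actor is judged only by its output.

## 5 Conclusion

For affine pessimistic critics on the unit ball, with $d\ge3$ and $H\ge2$, we have determined the optimization error up to a factor $\log K$. The rate $K^{-1/2}$ is optimal for $H^2\le K\le dH$ and can be improved to nearly $1/K$ afterwards.

The lower bound uses an adaptive critic and exponentially many states, and Algorithm 1 stores all past critics. The logarithmic gap, and the rates for small state spaces or fixed-size actors, remain open.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.2

Run Algorithm 1 and define $F(s)=H\gamma^{-1}\Phi(\gamma v(s))$. By (1), for every $k$,
$$q_k(s,a)\ge\frac{r(s,a)-2U(s,a)}H+\mathbb E_{s'}[\gamma v_k(s')].$$
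The first term on the right does not depend on $k$. Monotonicity, translation equivariance and concavity of $\Phi$ therefore give
$$H\Phi(q(s,a))\ge r(s,a)-2U(s,a)+\gamma\,\mathbb E_{s'}F(s').$$
By Lemma 3.1, for all $(s,a)$,
$$F(s)\ge r(s,a)-2U(s,a)+\gamma\,\mathbb E_{s'}F(s')-HR/K.$$
The function $F$ is bounded, so unrolling this along $\pi$ gives
$$F(s_0)\ge V^\pi(s_0)-\varepsilon(\pi)-H^2R/K.$$
By $\rho\ge0$ and (2), we also have $F(s_0)\le\max_kV_k(s_0)\le V^{\widehat\pi}(s_0)$.

In the first case of (3), $R=9+(d\log K+2)/c_0$. In the second, $R=9+3\sqrt{dH\log K}/c_0$. In both cases $R=O(\min\{d\log K,\sqrt{dH\log K}\})$.

For the remaining term, use deterministic policies with $\Pi_{k+1}(s)=\mathrm{proj}_B(\Pi_k(s)+\alpha\nabla_aq_k(s,\cdot))$. The ball has diameter $2$ and $\|\nabla_aq_k\|\le\frac12$. The standard bound [16] gives
$$\sum_k(q_k(s,a)-v_k(s))\le2/\alpha+\alpha K/8=\sqrt K\qquad\text{for }\alpha=4/\sqrt K.$$
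Repeat the argument above with the plain average in place of $\Phi$ and with $R=\sqrt K$. The actor runs whichever method has the smaller bound. ∎

### A.2 Proof of Theorem 3.3

We construct a random instance and bound the excess on average over it. Some realization is then at least as hard as the average.

**Parameters.** Let
$$p=\min\{d,K\},\quad h=\lfloor H/2\rfloor,\quad\ell=\min\{h,\lfloor K/p\rfloor\},\quad\kappa=\lfloor h/\ell\rfloor,$$
$$L=2\kappa\ell,\qquad m=p\ell,\qquad J=\lceil K/m\rceil.$$
These are positive integers. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$,
$$H/4\le L\le H,\qquad\tfrac14\min\{K,dH\}\le m\le K,\qquad J\le2K/m.\tag{4}$$
Put $\delta=2^{-16}$, $b=1/40$, and
$$\lambda=\frac1{200}\min\Big\{1,\frac{\sqrt m}L\Big\},\qquad\Gamma=\frac{\lambda\delta L}{8\sqrt m}=\frac\delta{1600}\min\Big\{1,\frac L{\sqrt m}\Big\},\qquad\eta=\frac{\gamma^L\Gamma}{2J}.$$
Then $2\Gamma+3\lambda\le b$ and $\eta\le1/400$. Choose an integer $n$ with $K2^{-n}\le\eta$.

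**Trees.** Identify $\mathbb R^p$ with the first $p$ coordinates of $\mathbb R^d$. Let $\mathcal W_0$ be a maximal $\delta$-separated subset of $B\cap\mathbb R^p$. Comparing volumes gives $|\mathcal W_0|\ge\delta^{-p}$. Extend $\mathcal W_0$ to a finite set $\mathcal W\subset2B$ whose convex hull contains $B$.

The nodes of a tree are the words $x$ over $\mathcal W$ with $|x|\le L$. At a node with $|x|<L$, every action has reward $\frac12$. Action $a$ leads to $xw$, where $w\in\mathcal W$ is random with mean $a$, and $w=a$ if $a\in\mathcal W_0$.

Leaves are absorbing. One *hidden leaf* $u=u_1\cdots u_L$ is drawn uniformly from $\mathcal W_0^L$ and has reward $\frac12+2b$. All other leaves have reward $\frac12+b$.

The MDP contains $J$ groups of $2n$ trees, with independent hidden leaves. It also contains two absorbing states $z_1,z_2$, each with reward $\frac12-\eta$.

**The initial state.** Let $\mathcal C$ be a maximal $\sqrt{32\eta}$-separated subset of the unit sphere of $\mathbb R^3\subseteq\mathbb R^d$. A spherical cap of chordal radius $\sqrt{32\eta}$ covers a fraction $8\eta$ of this sphere, so $|\mathcal C|\ge1/(8\eta)$. Draw $a^\circ$ uniformly from $\mathcal C$, independently of the hidden leaves, and set
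$$\psi(a)=\frac{1-a^\top a^\circ}4,\qquad\phi(a)=\Big(1-\frac{\psi(a)}\eta\Big)_+,\qquad\chi(a)=\frac{(\psi(a)-\eta)_+}{1/2-\eta}.$$
Both $\phi(a)$ and $\chi(a)$ lie in $[0,1]$, and at most one of them is nonzero.

The reward at $s_0$ is $\frac12$. Action $a$ leads to the root of a uniformly chosen tree with probability $\phi(a)$, to $z_2$ with probability $\chi(a)$, and to $z_1$ otherwise. If $\phi(a)>0$, then $\|a-a^\circ\|^2\le2-2a^\top a^\circ<8\eta$. So the sets $\{\phi>0\}$ for different $a^\circ\in\mathcal C$ are disjoint.

**The quantifier.** Set $U=b$ on all leaves, $U=\frac14$ on $z_2$, and $U=0$ elsewhere. Neither $\mathcal S$ nor $U$ depends on the random choices.

Call $y$ the *offset* of the value $H(\frac12+y)$. An absorbing state with reward $\frac12+y$ has offset $y$. At any other state, the offset of an action is $\gamma$ times the expected offset of the next state.

An optimal policy must play $a^\circ$, and it then reaches a hidden leaf at time $L+1$. Its offset is $2b\gamma^{L+1}$, and $\varepsilon_{\rm Pess}=2bH\gamma^{L+1}$. Thus
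$$V^{\pi^*}(s_0)-\varepsilon_{\rm Pess}=H/2.\tag{5}$$

**Answers on one tree.** The critic returns the exact Q-function of $\pi_k$ under a reward $r_k$ that differs from $r$ only at absorbing states. Then $\iota_k=r-r_k$. On each tree it builds a function $Y$ on the nodes and gives leaf $x$ the reward $\frac12+Y(x)$. There are two modes.

- In an *idle* tree, $Y\equiv0$ and $\theta\equiv0$.
- An *active* tree uses signs $\xi=(\xi_1,\dots,\xi_L)$, with $\xi_t\in\{\pm1\}^p$. At the root, $Y=-\Gamma$. For $|x|=t-1<L$,
$$\theta(x)=\frac{\lambda\xi_t}{\sqrt p}\,\mathbf 1\{-2\Gamma<Y(x)<0\},\qquad Y(xw)=Y(x)+\theta(x)^\top(w-\Pi_k(x)).$$

Each increment of $Y$ has size at most $3\lambda$, and $Y$ freezes once it leaves $(-2\Gamma,0)$. Hence $|Y|\le b$.

The next letter has mean $a$. Backward induction therefore shows that the offsets of $Q_k(x,a)$ and $V_k(x)$ at an internal node are
$$\gamma^{L-|x|}\big(Y(x)+\theta(x)^\top(a-\Pi_k(x))\big)\qquad\text{and}\qquad\gamma^{L-|x|}Y(x).\tag{6}$$
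In particular, $Q_k$ is affine on the tree.

At an ordinary leaf, $\iota_k=b-Y\in[0,2b]$. At the hidden leaf, $\iota_k=2b-Y(u)$. So (1) holds on the tree whenever $Y(u)\ge0$, which is automatic in idle mode.

Let $w_t\in\mathbb R^p$ consist of the first $p$ coordinates of $u_t-\Pi_k(u_1\cdots u_{t-1})$. Level $t$ is a *hit* if $\|w_t\|<\delta/2$. The tree is *exposed* by $\pi_k$ if more than $L/2$ levels are hits.

**Lemma A.1 (Activation).** *Fix a query and a hidden leaf for which the tree is not exposed. For uniform $\xi$, the active mode has $Y(u)\ge0$ with probability at least $(3/32)^\kappa$.*

**The critic.** In round $k$, the critic examines group $\lceil k/m\rceil$.

- *Regular round.* Suppose at least $n$ trees of the group are unexposed. The critic activates the first $n$ of them. For each it independently draws $\xi$ uniformly, conditioned on $Y(u)\ge0$. All other trees are idle, and $z_1,z_2$ keep their rewards. By (6), the average offset of the roots is $-\gamma^L\Gamma/(2J)=-\eta$. So $Q_k(s_0,a)$ has offset $-\gamma\eta$ for every $a$.
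- *Fallback round.* Otherwise, all trees are idle, $z_1$ keeps its reward, and $z_2$ gets reward $0$. Then $Q_k(s_0,a)$ has offset
$$-\gamma\big[\eta(1-\phi(a)-\chi(a))+\chi(a)/2\big]=-\gamma\psi(a).$$

In both cases $Q_k(s_0,\cdot)$ is affine, $0\le r_k\le r$, and (1) holds everywhere. The critic is therefore valid for every sequence of queries.

**Lemma A.2 (Concealment).** *For any actor, each round is a fallback round with probability at most $2^{-n}$.*

**The excess.** Let $\bar\phi=\mathbb E_{a\sim\widehat\pi(\cdot|s_0)}\phi(a)$. Fix all randomness except $a^\circ$. Answers in regular rounds do not involve $a^\circ$. Hence the event that no fallback occurs does not depend on $a^\circ$, and on that event neither does $\widehat\pi$. Disjointness of the sets $\{\phi>0\}$ and Lemma A.2 give
$$\mathbb E\bar\phi\le1/|\mathcal C|+K2^{-n}\le9\eta.$$
The true offset of $\widehat\pi$ at $s_0$ is at most $\gamma[2b\bar\phi-\eta(1-\bar\phi)]$. By (5), the expected excess is at least
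$$\gamma H\eta\,[1-9(2b+\eta)]\ge\gamma H\eta/2.$$
Finally, $\gamma\ge\frac12$ and $\gamma^L\ge(1-1/H)^H\ge\frac14$. Using $J\le2K/m$,
$$\frac{\gamma H\eta}2\ge\frac{H\Gamma m}{64K}=\frac{\delta}{102400}\cdot\frac HK\min\{m,L\sqrt m\}.$$
By (4), this is at least an absolute constant times $\frac HK\min\{K,\ dH,\ H\sqrt K,\ H\sqrt{dH}\}$, which is the claimed rate. ∎

### A.3 Proofs of the Lemmas

#### A.3.1 Proof of Lemma A.1

Let $S_t=\lambda p^{-1/2}\sum_{j\le t}\xi_j^\top w_j$. Along the hidden path, $Y+\Gamma$ is the walk $S$ stopped at its first exit from $(-\Gamma,\Gamma)$. We have $Y(u)\ge0$ exactly when the walk exits by time $L$ and does so upward. By symmetry,
$$\Pr(Y(u)\ge0)=\tfrac12\Pr\big(\max_t|S_t|\ge\Gamma\big)\ge\Pr(S_L\ge\Gamma).$$

At least $L/2=\kappa\ell$ levels are not hits. Partition all the levels into $\kappa$ sets, each containing at least $\ell$ non-hits. The contribution $X$ of one set to $S_L$ is a Rademacher sum whose standard deviation is at least $\frac{\lambda\delta}2\sqrt{\ell/p}=2\Gamma/\kappa$.

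A Rademacher sum is symmetric and satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives
$$\Pr(X\ge\Gamma/\kappa)\ge\tfrac12\cdot\tfrac{(3/4)^2}{3}=\tfrac3{32}.$$
The $\kappa$ contributions are independent, which proves the lemma. ∎

#### A.3.2 Proof of Lemma A.2

First consider a policy chosen independently of the hidden leaves of a group. Given $u_1,\dots,u_{t-1}$, at most one value of $u_t$ makes level $t$ a hit. A union bound over sets of $L/2$ levels shows that a tree is exposed with probability at most
$$2^L|\mathcal W_0|^{-L/2}\le2^{L-8pL}.$$
The trees are independent, so
$$\Pr(\text{more than $n$ of the $2n$ trees are exposed})\le2^{n(2+L-8pL)}.\tag{7}$$

Now fix a round $k$, and let $\mathbf u$ collect the hidden leaves of its group. Condition on the actor's random seed, on $a^\circ$, and on all answers given before this group was first examined. These are independent of $\mathbf u$.

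In each earlier round belonging to this group, assign each of its trees a *message*: $\xi$ if the tree was active, and $\varnothing$ if it was idle. The list $\omega$ of all these messages determines the answers in those rounds. It therefore determines $\pi_k$.

Let $P_0$ be the law under which the messages are independent, and each is $\varnothing$ with probability $\frac12$ and a uniform sign array otherwise. Given $\mathbf u$ and the past, the actual modes are determined and the actual signs are drawn independently. By Lemma A.1, the conditional probability of a message is at most $2(32/3)^\kappa\le2^{5\kappa}$ times its probability under $P_0$. There are at most $2nm$ messages, and $\kappa m=pL/2$. Hence
$$\Pr(\omega\mid\mathbf u)\le2^{5npL}P_0(\omega).$$

For each fixed $\omega$, apply (7) to the policy that $\omega$ determines, and then sum over $\omega$. The probability of a fallback in round $k$ is at most $2^{n(2+L-3pL)}$. This is at most $2^{-n}$ because $L\ge2$ and $p\ge1$. ∎

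#### A.3.3 Proof of Lemma 3.1

We use two standard facts.

- **(F1)** There is an absolute constant $C_4\ge1$ such that every real affine function $X$ of a log-concave random vector satisfies $\mathbb E(X-\mathbb EX)^4\le C_4(\operatorname{Var}X)^2$ [17].
- **(F2)** Suppose a density on a convex body is proportional to $\exp(-\|a\|^2/(2\sigma^2)+f_0(a))$ with $f_0$ concave. Then every $\Lambda$-Lipschitz function $f$ satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2\Lambda^2\sigma^2/2}$ for all real $t$, and $\operatorname{Var}f\le\Lambda^2\sigma^2$. This is the logarithmic Sobolev inequality [18] combined with Herbst's argument [19].

Set $c_1=9/(128C_4)$ and $c_0=c_1/(108\sqrt{C_4})$. In both cases of (3) we have $\sigma\le\mu$, so $\beta\sigma\le\frac13$.

Let $\rho_\gamma(y)=\rho(\gamma y)/\gamma$. This function is $1$-Lipschitz and at most $\rho$, and
$$K\gamma^{-1}\Phi(\gamma v)=\sum_{k=1}^Kv_k-\frac12\sum_{k=2}^K\rho_\gamma(v_k-v_{k-1}).$$

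We drop the state from the notation and write $\mathbb E_k$ for expectation under $\pi_k$. The functions $q_k$, $\Delta_k$ and $g_k$ are Lipschitz with constants $\frac12$, $1$ and $3$. Each $g_k$ is concave, so (F1) and (F2) apply to every $\pi_k$. Define
$$\bar\Delta_k=\mathbb E_k\Delta_k,\qquad\tau_k^2=\mathbb E_k(\Delta_k-\bar\Delta_k)^2\le\sigma^2,$$
$$D_k=\mathbb E_{k+1}g_k-\mathbb E_kg_k,\qquad M_k=\mathbb E_{k+1}q_k-\mathbb E_kq_k,$$
with $v_0=M_0=0$. Let $G=\sum_kg_k$. We bound the potential $\Psi=\beta^{-1}\log\mathbb E_1e^{\beta G}$ from both sides.

**Step 1: the potential from below.** We have $\sum_k\Delta_k=q_K\ge0$ and $\rho(\Delta_1)\le1$, so $G(a)\ge K\Phi(q(a))-\frac12$.

The set $(1-\frac1K)a+\frac1KB$ lies in $B$ and within distance $2/K$ of $a$. On it, $G\ge G(a)-6$. Its $\pi_1$-probability is at least $K^{-d}e^{-2/\sigma^2}$. Therefore
$$\Psi\ge K\Phi(q(a))-7-(d\log K+2\sigma^{-2})/\beta.\tag{8}$$

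**Step 2: the potential from above.** Telescoping the normalizing constants and using $\mathrm{KL}(\pi_{k+1}\|\pi_k)\ge0$,
$$\Psi=\sum_k\beta^{-1}\log\mathbb E_ke^{\beta g_k}\le\sum_k\mathbb E_{k+1}g_k=\sum_k\big[v_k+2\bar\Delta_k-\tfrac12\mathbb E_k\rho(\Delta_k)+D_k\big].$$
By the definitions,
$$\bar\Delta_k=v_k-v_{k-1}-M_{k-1}.\tag{9}$$
So $\sum_k\bar\Delta_k=\mathbb E_{K+1}q_K-\sum_kM_k\le1-\sum_kM_k$, and
$$\Psi\le2+\sum_k\big[v_k-\tfrac12\mathbb E_k\rho(\Delta_k)+D_k-2M_k\big].\tag{10}$$

**Step 3: the movement of the policy.** Let $\nu_t\propto\pi_ke^{t\beta g_k}$ for $t\in[0,1]$, and put
$$W_k=\beta\int_0^1\operatorname{Var}_{\nu_t}(g_k-q_k)\,dt.$$
Differentiating along $\nu_t$ gives
$$D_k=\beta\int_0^1\operatorname{Var}_{\nu_t}(g_k)\,dt,\qquad D_k-M_k=\beta\int_0^1\operatorname{Cov}_{\nu_t}(g_k-q_k,g_k)\,dt.$$
By Cauchy–Schwarz, $|D_k-M_k|\le\sqrt{D_kW_k}$. Hence
$$D_k-2M_k+\tfrac12|M_k|\le-\tfrac12D_k+\tfrac52\sqrt{D_kW_k}\le\tfrac{25}8W_k.$$

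The difference $g_k-q_k$ is a $\frac52$-Lipschitz function of $\Delta_k$. By Jensen's inequality, $d\nu_t/d\pi_k\le e^{t\beta(g_k-\mathbb E_kg_k)}$. Cauchy–Schwarz, (F1) and (F2) now give
$$\operatorname{Var}_{\nu_t}(g_k-q_k)\le\tfrac{25}4\,\mathbb E_{\nu_t}(\Delta_k-\bar\Delta_k)^2\le\tfrac{25}4\sqrt{C_4}\,\tau_k^2\,e^{9\beta^2\sigma^2}\le17\sqrt{C_4}\,\tau_k^2.$$
With $\beta=c_0/\mu$, we conclude that
$$D_k-2M_k\le-\tfrac12|M_k|+\frac{c_1\tau_k^2}{2\mu}.\tag{11}$$

**Step 4: the penalty pays for the variance.** We claim that
$$\mathbb E_k\rho(\Delta_k)\ge\rho_\gamma(\bar\Delta_k)+c_1\tau_k^2/\mu.\tag{12}$$
In the first case of (3), $\mu=1$ and $|\Delta_k|\le1$. The left side then equals $\rho(\bar\Delta_k)+\tau_k^2/2$, which proves (12).

In the second case, $\tau_k^2\le\sigma^2=\mu^2/H$. There are two possibilities.

- Suppose $|\bar\Delta_k|\ge\mu/2$. The function $\rho-\rho_\gamma$ is even, and its derivative $\rho'(y)-\rho'(\gamma y)$ is nonnegative for $y\ge0$. Its value at $\mu/2$ is $\mu/(8H)\ge\tau_k^2/(8\mu)$. Jensen's inequality gives (12).
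- Suppose $|\bar\Delta_k|<\mu/2$. Then $\rho''=1/\mu$ within distance $\mu/2$ of $\bar\Delta_k$. By convexity, $\rho$ lies above its tangent at $\bar\Delta_k$ everywhere, and by at least $\tau_k^2/(8\mu)$ wherever $|y-\bar\Delta_k|\ge\tau_k/2$. By Paley–Zygmund and (F1), $\Delta_k$ falls in that region with probability at least $9/(16C_4)$. This gives (12).

**Step 5: conclusion.** Substitute (11) and (12) into (10). The variance terms cancel, leaving
$$\Psi\le2+\sum_k\big[v_k-\tfrac12\rho_\gamma(\bar\Delta_k)-\tfrac12|M_k|\big].$$
By (9), $\rho_\gamma(v_k-v_{k-1})\le\rho_\gamma(\bar\Delta_k)+|M_{k-1}|$. Therefore $\Psi\le2+K\gamma^{-1}\Phi(\gamma v)$. Together with (8), this proves the lemma. ∎
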